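\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\alg}{\textsc{Swap-INF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}[#1]}
\newcommand{\pR}{\overline{R}}
\newcommand{\sto}{\mathrm{sto}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\swap}{\mathrm{swap}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}

\title{An algorithm with optimal pseudo-regret and small swap regret\\ for stochastic and adversarial bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for $K$-armed bandits with three simultaneous guarantees. Its pseudo-regret is $O(\sum_i(\log n)/\Delta_i)$ for stochastic bandits with a unique best arm and $O(\sqrt{Kn})$ for adaptive adversaries, and its \emph{swap} pseudo-regret for adaptive adversaries is $O(K\sqrt n)$. The first two rates are optimal, and the third is the rate of \citet{Ito20} for swap regret alone. This extends the best-of-both-worlds guarantees of \citet{AC16} and \citet{ZS21} from the $K$ fixed arms to all $K^K$ rules for replacing arms, at the cost of constant factors only. In contrast, we show that the standard importance-weighted Tsallis-INF can have linear swap pseudo-regret. A variant of our algorithm allows several best arms when $n$ is large.
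\end{abstract}

\section{Introduction}

In the multi-armed bandit problem a player selects one of $K\ge2$ arms, $I_t$, in each of the time steps $t=1,\ldots,n$. Every arm $i$ carries a reward $x_i(t)\in[0,1]$, but only $x_{I_t}(t)$ is collected and revealed. The problem is \emph{stochastic} if the rewards of each arm are independent draws from a fixed distribution, and \emph{adversarial} if no such assumption is made. In both cases the usual measure of performance is the pseudo-regret
\[
\pR(n)=\max_{1\le j\le K}\E\Big[\sum_{t=1}^n\big(x_j(t)-x_{I_t}(t)\big)\Big].
\]

When rewards change over time, a fixed arm is a weak benchmark. A player may match every fixed arm and still make a systematic mistake, for instance by choosing arm~1 mostly at times when arm~2 is much better. Swap regret \citep{BM07} accounts for such mistakes. For a map $\phi$ from arms to arms let
\[
\pR(n,\phi)=\E\Big[\sum_{t=1}^n\big(x_{\phi(I_t)}(t)-x_{I_t}(t)\big)\Big],
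\qquad
\pR_\swap(n)=\max_\phi\pR(n,\phi).
\]
Restricting the maximum to constant maps gives $\pR(n)$. The difference matters in repeated games: if all players have small swap pseudo-regret, then the expected empirical distribution of their joint play is an approximate correlated equilibrium. We ask whether this stronger guarantee can be had by a player that remains optimal for both stochastic and adversarial bandits.

\subsection{Previous results}

The optimal order of the pseudo-regret is $\sum_i(\log n)/\Delta_i$ for stochastic bandits with gaps $\Delta_i$ \citep{LR85}, and $\sqrt{Kn}$ for adversarial bandits \citep{EXP3,AB09}. \citet{BS12} first came within logarithmic factors of both rates in $n$ with one algorithm. The SAPO algorithm of \citet{AC16} achieves
\[
\pR_\sto(n)=O\Big(\sum_{i:\Delta_i>0}\frac{\log n}{\Delta_i}\Big),
\qquad
\pR_\adv(n)=O\big(K\sqrt{n\log n}\big),
\]
and its authors remark that the factor $K$ can be reduced to $\sqrt K$. \citet{ZS21} showed that Tsallis-INF attains both optimal orders when the best arm is unique, and \citet{Ito21} removed the uniqueness assumption. Later refinements include black-box reductions \citep{DWZ23} and optimal first-order bounds \citep{Zhang26}. All of these results compare the player with a fixed arm.

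For swap regret with bandit feedback, \citet{Ito20} proved the bound $O(K\sqrt n)$, improving on \citet{BM07} and \citet{Stoltz05}. This is the best bound of order $\sqrt n$ that we know of in the literature.

\subsection{Summary of new results}

We construct an algorithm that does not know $n$ or the type of the problem and achieves
\[
\pR_\sto(n)=O\Big(\sum_{i:\Delta_i>0}\frac{\log n}{\Delta_i}\Big),\qquad
\pR_\adv(n)=O\big(\sqrt{Kn}\big),\qquad
\pR_\swap(n)=O\big(K\sqrt n\big).
\]
The constants are absolute and there are no lower-order terms. In particular, our bound against all maps $\phi$ is of smaller order than the bound proved for SAPO against constant maps. The stochastic bound assumes a unique best arm and extends to corrupted rewards. A variant with the same adversarial bounds attains the stochastic rate on every stochastic problem once $n$ is large enough.

The difficulty is the amount of exploration. Controlling swap regret amounts to solving $K$ bandit problems, one for each arm that might be replaced. The first two bounds, however, pay for the exploration of only one such problem. Our main tool is a concave regularizer that ties the learning rate for replacing arm~$i$ to the current weight of arm~$i$ as a fixed comparator. With this coupling, the cost of all $K$ problems is bounded by the quantity that already governs Tsallis-INF, plus a term that is charged only to non-constant maps.

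\section{Definitions and statement of results}

In step $t$ the environment fixes a reward vector $x(t)\in[0,1]^K$. The player computes a distribution $p(t)$ from its earlier observations, draws $I_t\sim p(t)$ with fresh randomness, and sees $x_{I_t}(t)$. We write $\E_t$ for the expectation conditioned on all earlier steps and on $x(t)$, and $T_i(n)$ for the number of plays of arm $i$.

\subsection{Stochastic multi-armed bandit problems}

Here all rewards are independent, and those of arm $i$ have a fixed distribution with mean $\mu_i$. With $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$ we have $\pR_\sto(n)=\sum_i\Delta_i\E[T_i(n)]$.

More generally, following \citet{ZS21}, a problem satisfies a \emph{self-bounding constraint} if there are an arm $i^*$, numbers $\Delta_i\in(0,1]$ for $i\ne i^*$, and $C\ge0$ with
\begin{equation}\label{eq:sb}
\pR(n)\ge\sum_{i\ne i^*}\Delta_i\,\E[T_i(n)]-C .
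\end{equation}
This covers stochastic problems with a unique best arm whose rewards are corrupted by a total amount of order $C$.

\subsection{Adversarial multi-armed bandit problems}

An \emph{oblivious} adversary fixes all rewards in advance. An \emph{adaptive} adversary may choose $x(t)$ using the whole past and its own randomness. All our adversarial upper bounds hold for adaptive adversaries.

For comparison we recall Tsallis-INF with importance-weighted estimates. It plays
\begin{equation}\label{eq:tsallis}
p_i(t)=\frac{t}{(\hat L_i(t-1)+\lambda_t)^2},\qquad
\hat L_i(t)=\sum_{s\le t}\frac{(1-x_i(s))\II{I_s=i}}{p_i(s)},
\end{equation}
where $\lambda_t>-\min_i\hat L_i(t-1)$ normalizes the probabilities.

\begin{theorem}[{\citealp[Theorem 1]{ZS21}}]\label{t:ZS}
Algorithm \eqref{eq:tsallis} satisfies $\pR_\adv(n)=O(\sqrt{Kn})$ for all $n$.
\end{theorem}

\subsection{Results}

We begin with a lower bound, which shows that this algorithm does not answer our question.

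\begin{proposition}\label{p:lower}
For $K=3$ and every sufficiently large multiple $n$ of $101$, there is an oblivious adversary against which algorithm \eqref{eq:tsallis} has $\pR_\swap(n)\ge n/400$.
\end{proposition}

Our main result concerns the algorithm \alg\ of Section~\ref{s:alg}.

\begin{theorem}\label{t:main}
There are absolute constants $C_\sto$, $C_\adv$, $C_\swap$ such that \alg\ has the following properties for all $K\ge2$ and $n\ge1$.
\begin{itemize}
\item For stochastic bandit problems with a unique best arm $i^*$,
\[
\pR_\sto(n)\le C_\sto S,\qquad\text{where } S=\sum_{i\ne i^*}\frac{\log(en)}{\Delta_i}.
\]
More generally, \eqref{eq:sb} implies $\pR(n)\le C_\sto\big(S+\sqrt{CS}\big)$.
\item For adversarial bandit problems,
\[
\pR_\adv(n)\le C_\adv\sqrt{Kn}\qquad\text{and}\qquad\pR_\swap(n)\le C_\swap K\sqrt n .
\]
\end{itemize}
\end{theorem}

Several best arms are handled in Appendix~\ref{app:ties}, by an algorithm that uses \alg\ as a subroutine.

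\begin{theorem}\label{t:ties}
There is an algorithm that knows $n$ and achieves $\pR_\adv(n)=O(\sqrt{Kn})$ and $\pR_\swap(n)=O(K\sqrt n)$ for all $K$ and $n$. For stochastic problems with any number $k^*$ of best arms it achieves
\[
\pR_\sto(n)=O\Big(\sum_{i:\Delta_i>0}\frac{\log n+k^*\log(K\log n)}{\Delta_i}\Big),
\]
provided that $n$ exceeds an absolute constant, $K\le n^{1/16}$, and all positive gaps are at least $14n^{-1/16}$. Thus on every fixed stochastic problem $\pR_\sto(n)=O(\sum_{i:\Delta_i>0}(\log n)/\Delta_i)$ for large $n$. All implied constants are absolute.
\end{theorem}

We leave open whether uniqueness can be dropped from Theorem~\ref{t:main} for all $n$, and we do not prove that $K\sqrt n$ is optimal in $K$. The next two remarks explain why the theorems concern pseudo-regret.

\begin{remark}
The maximum over $\phi$ cannot be moved inside the expectation. By \citet[Theorem 2]{AC16}, a player with logarithmic stochastic pseudo-regret can be made to suffer regret $\Omega(n^\alpha)$ against a fixed arm with probability $\Omega(n^{-\eps})$, for any $\alpha\in(1/2,1)$ and $\eps>0$. The realized swap regret is never negative, so its expectation is then $\Omega(n^{\alpha-\eps})$.
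\end{remark}

\begin{remark}
SAPO also guarantees $T_i(n)=O((\log n)/\Delta_i^2)$ with probability $1-1/n$. This is incompatible with pseudo-regret $O(\sqrt{Kn})$. Take two Bernoulli arms with means $1/2-\Delta$ and $1/2$, where $\Delta=c\sqrt{(\log n)/n}$ for a large constant $c$. Pseudo-regret $O(\sqrt n)$ gives $\E[T_1(n)]=O(\sqrt n/\Delta)=o(n)$, so $T_2(n)\ge n/2$ with probability $1-o(1)$. Raising the first mean to $1/2+\Delta$ changes the law of the history by relative entropy $O(\Delta\sqrt n)$. The now suboptimal arm~2 is therefore played at least $n/2$ times with probability at least $e^{-O(\sqrt{\log n})}>1/n$.
\end{remark}

\subsection{Comparison with related work}

The obvious approach is to insert $K$ copies of Tsallis-INF into the reduction of \citet{Ito20}. Adding up their guarantees gives swap pseudo-regret $O(K\sqrt n)$. But it gives only $O(K\sqrt n)$ against a fixed arm as well, and in the stochastic bound each copy pays for its own exploration. Theorem~\ref{t:main} removes both losses. With full information, \citet{LSZ25} and \citet{HLLZ25} obtain bounds that adapt to the complexity of $\phi$. With bandit feedback, favoring some comparators is in general expensive \citep{Lat15}, because the others have to be explored.

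Several of our ingredients are known. Playing the stationary distribution of a learned stochastic matrix is the standard route to internal and swap regret \citep{SL05,BM07,GGM08}. The square-root regularizer goes back to \citet{AB09}, and Section~\ref{s:sto} is the self-bounding argument of \citet{WL18} and \citet{ZS21}. The algorithm of Theorem~\ref{t:ties} takes from \citet{BS12} and \citet{AC16} the plan of evicting arms, testing, and switching, and from the latter the use of negative regret as credit. It samples evicted arms at a rate inversely proportional to the evidence against them, an idea that appears in \citet{JZ26}. The new elements are the coupled regularizer \eqref{eq:H} and its analysis.

\subsection{Proof sketch of the lower bound (Proposition~\ref{p:lower})}

During a long first period arm~3 is best, arm~1 is slightly worse, and arm~2 is far worse. The player therefore rarely chooses arm~1. In a short second period the order is reversed. Arm~1 soon has the best total reward and the player moves to it, while arm~2 remains too far behind to be chosen. Replacing arm~1 by arm~2 thus costs $o(n)$ in the first period and gains $\Omega(n)$ in the second. Appendix~\ref{app:lower} contains the proof. \citet{SL05} showed a similar failure for exponential weights with full information.

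\section{The \alg\ algorithm}\label{s:alg}

The algorithm learns a randomized rule for replacing arms. With probability $u_j$ the rule outputs arm $j$, whatever its input. The remaining probability $w$ is used in a way that depends on the input $i$: with probability $q_{ij}$ the rule outputs $j\ne i$, and otherwise it keeps $i$. The parameters $z=(u,q,w)$ range over the polytope
\[
\cZ=\Big\{(u,q,w)\ge0:\ \sum_ju_j+w=1,\quad\sum_{j\ne i}q_{ij}\le w\ \text{ for all }i\Big\}.
\]
There are no variables $q_{ii}$, and all sums involving $q_{ij}$ omit $i=j$. The rule has the stochastic matrix
\[
P_{ij}(z)=u_j+q_{ij}\quad(j\ne i),\qquad P_{ii}(z)=u_i+w-\sum_jq_{ij}.
\]
With $Y(z)=\sum_{i,j}\sqrt{u_iq_{ij}}$, the regularizer is
\begin{equation}\label{eq:H}
H(z)=2\sum_j\sqrt{u_j}+3\big(1+Y(z)\big)^{2/3}+2\sum_{i,j}\sqrt{\frac{wq_{ij}}K}-4w^{3/2}-24Kw-5 .
\end{equation}
Geometric means are concave, and $y\mapsto(1+y)^{2/3}$ is concave and increasing. Hence every summand of $H$ is concave, and Step~1 below is a concave program in $K^2+1$ variables.

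\begin{algorithm}[ht]
\caption{\alg}
\textbf{Input:} Number of arms $K$. Let $\beta_t=4\sqrt{t+K}$ for $t\ge0$.

\smallskip
\textbf{For} $t=1,2,\ldots$:
\begin{enumerate}[nosep]
\item Let $z_t$ maximize $\Phi_t(z)=\beta_tH(z)-\sum_{s<t}L_s(z)$ over $\cZ$.
\item Let $p(t)$ be the stationary distribution of $P(z_t)$, that is, $p(t)P(z_t)=p(t)$.
\item Play $I_t\sim p(t)$ and observe $x_{I_t}(t)$.
\item Define the affine function
\[
L_t(z)=\big(1-x_{I_t}(t)\big)\left(\frac{[p(t)P(z)]_{I_t}}{p_{I_t}(t)}-1\right).
\]
\end{enumerate}
\end{algorithm}

The value $L_t(z)$ estimates the reward lost by applying rule $z$ to the player's choice. By Step~2, $L_t(z_t)=0$.

\subsection{The terms of the regularizer}

The first term of \eqref{eq:H} is the regularizer of Tsallis-INF. The second regularizes row $i$ of $q$ with strength proportional to $\sqrt{u_i}$, so the rows of unpromising arms cost little. Since this term is jointly concave in $u$ and $q$, the strengths may rise and fall without any separate accounting. The exponent $2/3$ lowers them when many rows and columns are in use.

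An arm may also be played mainly because other arms are mapped to it. The third term regularizes the rows of such arms. It is linear along rays, and the fourth term supplies the missing curvature.

We will see that these terms cost $O\big((\sum_{j\ne a}\sqrt{p_j}+Kw)/\beta_t\big)$ in step $t$, for any arm $a$. The fifth term cancels the contribution of $Kw$. It is free for fixed arms, which have $w=0$, and costs $O(K\sqrt n)$ for other maps.

\subsection{Choice of constants in the \alg\ algorithm}

We have not optimized the constants. The proof gives $C_\sto=2400$, $C_\adv=131$, and $C_\swap=250$.

\section{Preliminaries for the analysis of \alg}

Call $z\in\cZ$ \emph{positive} if all its coordinates are positive. For such $z$ and any $z'\in\cZ$ let
\[
D(z',z)=H(z)+\langle\nabla H(z),z'-z\rangle-H(z'),
\]
where the gradient treats $u$, $q$, and $w$ as separate variables.

\begin{lemma}\label{l:positive}
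The point $z_t$ is positive, and $\Phi_t(z')\le\Phi_t(z_t)-\beta_tD(z',z_t)$ for all $z'\in\cZ$.
\end{lemma}
\begin{proof}
Move from $z_t$ to $(1-\eps)z_t+\eps z^\circ$, where $z^\circ\in\cZ$ is positive. Every bounded concave function decreases by at most $O(\eps)$ under this move. If some $u_j$ is zero, then $\sqrt{u_j}$ gains $\Omega(\sqrt\eps)$, which contradicts maximality. If all $u_i$ are positive and some $q_{ij}$ is zero, then $\sqrt{u_iq_{ij}}$ gains $\Omega(\sqrt\eps)$. So do $Y$ and $(1+Y)^{2/3}$, again a contradiction. Finally, $w\ge q_{12}>0$.

The inequality follows from the optimality condition $\langle\nabla\Phi_t(z_t),z'-z_t\rangle\le0$, because the $L_s$ are affine.
\end{proof}

In particular $P(z_t)$ has positive entries, so $p(t)$ is unique and positive.

Now fix a positive $z$, the stationary distribution $p$ of $P(z)$, and an arbitrary arm $a$. Let
\begin{gather*}
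\Gamma=\sum_{j\ne a}\sqrt{p_j},\qquad M=\Gamma+Kw,\qquad\gamma=(1+Y(z))^{-1/3},\\
f_j=\sum_ip_iq_{ij},\qquad F=\sum_j\sqrt{f_j}.
\end{gather*}
Note that $1-p_a\le\sqrt{1-p_a}\le\Gamma\le\sqrt K$. We split each probability into a part comparable to $u_i$ and a rest,
\[
p_i=m_i+r_i,\qquad m_i=\min\{p_i,2u_i\},
\]
and write $\bar f=\sum_jf_j$ and $\bar r=\sum_ir_i$.

\begin{lemma}\label{l:prelim}
The following inequalities hold.
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item $p_j\ge u_j+f_j$ for all $j$, $\ \bar f\le w$, and $\bar r\le w$.
\item $\sqrt{\bar r}\le2M$.
\item $F\le\min\{2M,\sqrt M\}$ and $Y(z)\le M+M^{3/2}$.
\item $F/\gamma\le3M$.
\item $H(z)\le9M-24Kw$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Stationarity reads $p_j=u_j+f_j+p_j(w-\sum_kq_{jk})$, and the last term is non-negative. Next, $\bar f=\sum_ip_i\sum_jq_{ij}\le w$. Finally $r_i\le p_i-u_i$, and these non-negative differences sum to $w$.

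(b) This is trivial for $M\ge1/2$. Otherwise $w<1/4$ and $p_a>1/2$, so $u_a\ge p_a-w\ge p_a/2$. Hence $r_a=0$ and $\sqrt{\bar r}\le\sqrt{1-p_a}\le\Gamma$.

(c) We have $f_j\le p_j$ for $j\ne a$ and $f_a\le1-p_a$, so $F\le2\Gamma$. By Cauchy--Schwarz, $F\le(K\bar f)^{1/2}\le\sqrt{Kw}$, and also
\begin{equation}\label{eq:row}
\sum_j\sqrt{q_{ij}}\le\sqrt{Kw}\qquad\text{for all }i.
\end{equation}
Row $a$ contributes at most $\Gamma$ to $Y$, since $u_aq_{aj}\le f_j\le p_j$. By \eqref{eq:row} the other rows contribute at most $\Gamma\sqrt{Kw}$.

(d) If $M\le1$, then $1+Y\le3$ and $F/\gamma\le2\cdot3^{1/3}M\le3M$. If $M>1$, then $1+Y\le3M^{3/2}$ and $F/\gamma\le\sqrt M\cdot3^{1/3}\sqrt M$.

(e) In the same two cases, $3(1+Y)^{2/3}-3$ is at most $2Y\le4M$ and at most $3^{5/3}M\le7M$, respectively. Moreover $2\sum_j\sqrt{u_j}-2\le2\Gamma$, and by \eqref{eq:row} the third term of $H$ is at most $2Kw$. Adding these bounds proves the claim.
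\end{proof}

The divergence is easiest to handle in terms of square roots of ratios. For $z'=(u',q',w')\in\cZ$ write $u_i'=\alpha_i^2u_i$, $q_{ij}'=\xi_{ij}^2q_{ij}$, and $w'=\omega^2w$ with $\alpha_i,\xi_{ij},\omega\ge0$, and let
\[
A_i=|\alpha_i-1|,\qquad B_{ij}=|\xi_{ij}-\alpha_i|,\qquad E_{ij}=|\xi_{ij}-\omega|,\qquad W=|\omega-1|.
\]

\begin{lemma}\label{l:div}
\[
D(z',z)\ge\sum_i\sqrt{u_i}\,A_i^2+\gamma\sum_{i,j}\sqrt{u_iq_{ij}}\,B_{ij}^2+\sum_{i,j}\sqrt{\frac{wq_{ij}}K}\,E_{ij}^2+w^{3/2}(W^2+W^3).
\]
\end{lemma}
\begin{proof}
The divergence is additive over the summands of $H$ and vanishes for affine ones. The tangent of $2\sqrt{u_iq_{ij}}$ at $z$ has the value $\sqrt{u_iq_{ij}}(\alpha_i^2+\xi_{ij}^2)$ at $z'$, and the function itself has the value $2\sqrt{u_iq_{ij}}\,\alpha_i\xi_{ij}$. Its divergence is therefore $\sqrt{u_iq_{ij}}B_{ij}^2$. The same calculation gives the first and third sums.

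The concave function $3(1+y)^{2/3}$ has slope $2\gamma$ at $Y(z)$ and lies below its tangent. So the divergence of the second term of $H$ is at least $\gamma$ times that of $2Y$. Finally, the divergence of $-4w^{3/2}$ is
\[
2w^{3/2}(2\omega^3-3\omega^2+1)=w^{3/2}W^2(4\omega+2),
\]
and $4\omega+2\ge1+W$.
\end{proof}

\section{Analysis of \alg\ for adversarial bandits}

Fix an arm $a$, and let $\Gamma_t$, $M_t$, $w_t$ be the quantities above for $z=z_t$. We track the potential
\[
\Psi_t=\max_{z\in\cZ}\Big\{\beta_tH(z)-\sum_{s\le t}L_s(z)\Big\}.
\]
By definition $\Phi_t(z_t)\le\Psi_{t-1}+(\beta_t-\beta_{t-1})H(z_t)$. Since $\Psi_t=\max_z\{\Phi_t(z)-L_t(z)\}$, Lemma~\ref{l:positive} gives
\begin{equation}\label{eq:step}
\Psi_t-\Psi_{t-1}\le(\beta_t-\beta_{t-1})H(z_t)+\sigma_t,\qquad
\sigma_t:=\max_{z'\in\cZ}\big\{-L_t(z')-\beta_tD(z',z_t)\big\}.
\end{equation}
The main work is to bound the stability term $\sigma_t$. In Section~\ref{s:stab} we show that
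\begin{equation}\label{eq:stab}
\E_t[\sigma_t]\le\frac{42M_t}{\beta_t}+\frac2{\beta_t^2}.
\end{equation}
We have $8/\beta_t\le\beta_t-\beta_{t-1}\le16/\beta_t$. Thus \eqref{eq:step}, \eqref{eq:stab}, and Lemma~\ref{l:prelim}(e) yield
\[
\E_t[\Psi_t-\Psi_{t-1}]\le\frac{186M_t-192Kw_t}{\beta_t}+\frac2{\beta_t^2}\le\frac{47\,\Gamma_t}{\sqrt t}+\frac1{8t}.
\]
Also $\Psi_0=\beta_0H(z_1)\le4\sqrt K\cdot9\Gamma_1\le36K$. Summing over $t$ we obtain
\begin{equation}\label{eq:Q}
\E[\Psi_n]\le Q_a:=47\sum_{t=1}^n\sum_{j\ne a}\E\sqrt{\frac{p_j(t)}t}+36K+\frac{\log(en)}8 .
\end{equation}

Suppose that $z\in\cZ$ represents the map $\phi$, in the sense that $P_{ij}(z)=\II{\phi(i)=j}$. Then
\[
\E_t[-L_t(z)]=\sum_j(1-x_j(t))\big(p_j(t)-[p(t)P(z)]_j\big)=\sum_ip_i(t)\big(x_{\phi(i)}(t)-x_i(t)\big),
\]
and the definition of $\Psi_n$ gives $\pR(n,\phi)\le Q_a-\beta_nH(z)$.

The constant map with value $j$ is represented by $u_j=1$ and all other coordinates zero. There $H=0$. An arbitrary map is represented by $u=0$, $w=1$, and $q_{ij}=\II{\phi(i)=j}$. There $H\ge-24K-6\ge-27K$. Hence, for every arm $a$,
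\begin{equation}\label{eq:master}
\pR(n)\le Q_a\qquad\text{and}\qquad\pR_\swap(n)\le Q_a+27K\beta_n .
\end{equation}
For $n\ge K$ we use $\Gamma_t\le\sqrt K$ to get $Q_a\le131\sqrt{Kn}\le93K\sqrt n$, and we have $27K\beta_n\le153K\sqrt n$. For $n<K$ both regrets are at most $n\le\sqrt{Kn}$. This proves the adversarial part of Theorem~\ref{t:main}, given \eqref{eq:stab}.

\subsection{Bounding the stability term}\label{s:stab}

\begin{lemma}
Inequality \eqref{eq:stab} holds for every $t$ and every arm $a$.
\end{lemma}
\begin{proof}
We drop the index $t$. Suppose that arm $J$ is played, and let $\ell=1-x_J\in[0,1]$. Substituting $w'=1-\sum_iu_i'$ in Step~4 gives
\[
L(z')=\ell\Big(\frac{u_J'}{p_J}-\sum_iu_i'+\sum_i\frac{p_iq_{iJ}'}{p_J}-\sum_jq_{Jj}'\Big).
\]
Since $L(z)=0$, the quantity $-L(z')$ equals $\ell$ times
\[
\frac{u_J(1-p_J)}{p_J}(1-\alpha_J^2)+\sum_{i\ne J}u_i(\alpha_i^2-1)+\sum_i\frac{p_iq_{iJ}}{p_J}(1-\xi_{iJ}^2)+\sum_jq_{Jj}(\xi_{Jj}^2-1).
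\]
Both $A_i+B_{ij}$ and $W+E_{ij}$ are upper bounds on $|\xi_{ij}-1|$. We use the first for the part $m_i$ of $p_i$ and the second everywhere else:
\begin{align*}
1-\alpha_J^2&\le2A_J,&
p_i(1-\xi_{iJ}^2)&\le2m_i(A_i+B_{iJ})+2r_i(W+E_{iJ}),\\
\alpha_i^2-1&\le2A_i+A_i^2,&
\xi_{Jj}^2-1&\le2(W+E_{Jj})+2W^2+2E_{Jj}^2 .
\end{align*}
The right-hand sides are non-negative, so $\ell$ may be replaced by $1$. This gives
\begin{equation}\label{eq:lin}
-L(z')\le\sum_V2g_VV+\sum_{i\ne J}u_iA_i^2+2\sum_jq_{Jj}E_{Jj}^2+2wW^2,
\end{equation}
where $V$ runs over the distinct variables in the following table, with $i,j\ne J$. The last column is the coefficient of $V^2$ in Lemma~\ref{l:div}.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|l|l}
\text{row}&V&g_V&d_V\\\hline
1&A_J&u_J(1-p_J)/p_J&\sqrt{u_J}\\
2&A_i&u_i+m_iq_{iJ}/p_J&\sqrt{u_i}\\
3&B_{iJ}&m_iq_{iJ}/p_J&\gamma\sqrt{u_iq_{iJ}}\\
4&E_{iJ}&r_iq_{iJ}/p_J&\sqrt{wq_{iJ}/K}\\
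5&E_{Jj}&q_{Jj}&\sqrt{wq_{Jj}/K}\\
6&W&\sum_ir_iq_{iJ}/p_J+\sum_jq_{Jj}&w^{3/2}
\end{array}
\]
The quadratic terms of \eqref{eq:lin} are absorbed by $\beta D(z',z)$. Indeed, $\beta\ge4\sqrt K$ and $q_{Jj}\le w$ imply $u_i\le\frac\beta2\sqrt{u_i}$ and $2q_{Jj}\le\frac\beta2\sqrt{wq_{Jj}/K}$, and
\[
2wW^2-\beta w^{3/2}W^3\le\max_{y\ge0}(2y^2-\beta y^3)\le2/\beta^2 .
\]
Therefore, for every $z'$,
\begin{equation}\label{eq:sigma}
-L(z')-\beta D(z',z)\le\sum_V\Big(2g_VV-\frac\beta2d_VV^2\Big)+\frac2{\beta^2}
\le\frac2\beta\sum_V\frac{g_V^2}{d_V}+\frac2{\beta^2}.
\end{equation}

Let $\Sigma_k$ be the contribution of row $k$ to $\sum_Vg_V^2/d_V$, averaged over $J\sim p$. We bound these six numbers using $u_J\le p_J$ and $\sum_i(m_i+r_i)q_{iJ}=f_J\le p_J$, from Lemma~\ref{l:prelim}(a).

\smallskip\noindent\emph{Row 1.} We have $\Sigma_1\le\sum_J\sqrt{p_J}(1-p_J)^2\le\Gamma+(1-p_a)\le2M$.

\smallskip\noindent\emph{Row 2.} Since $\sum_ip_i(1-p_i)\le2(1-p_a)$ and $m_i\le2u_i$,
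\[
\Sigma_2\le2\sum_i(1-p_i)u_i^{3/2}+2\sum_{i,J}\frac{m_iq_{iJ}}{p_J}\cdot\frac{m_iq_{iJ}}{\sqrt{u_i}}
\le4\Gamma+4w\sum_i\sqrt{u_i}\le4M .
\]

\noindent\emph{Row 3.} Using $m_i\le2u_i$, $m_iq_{iJ}\le f_J$, and Lemma~\ref{l:prelim}(d),
\[
\Sigma_3=\frac1\gamma\sum_J\sum_i\frac{m_iq_{iJ}}{p_J}\sqrt{\frac{m_i}{u_i}\,m_iq_{iJ}}
\le\frac1\gamma\sum_J\sqrt{2f_J}=\frac{\sqrt2F}\gamma\le5M .
\]

\noindent\emph{Row 4.} By \eqref{eq:row} and $\bar r\le w$,
\[
\Sigma_4=\sum_{i,J}\frac{r_iq_{iJ}}{p_J}\,r_i\sqrt{\frac{Kq_{iJ}}w}\le\sum_ir_i\sum_J\sqrt{\frac{Kq_{iJ}}w}\le K\bar r\le M .
\]

\noindent\emph{Row 5.} We have $\Sigma_5=\sum_{J,j}p_Jq_{Jj}\sqrt{Kq_{Jj}/w}\le\sqrt K\,\bar f\le M$.

\smallskip\noindent\emph{Row 6.} The two sums in $g_W$ are at most $1$ and at most $w$, respectively. Hence
\[
\sum_Jp_Jg_W^2\le2\sum_{i,J}r_iq_{iJ}+2w\sum_{J,j}p_Jq_{Jj}\le2w(\bar r+\bar f).
\]
Now $\bar r,\bar f\le w$ and $\bar f^{1/2}\le F$. With Lemma~\ref{l:prelim}(b,c) we get
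\[
\Sigma_6\le\frac{2(\bar r+\bar f)}{\sqrt w}\le2\sqrt{\bar r}+2F\le8M .
\]

The six bounds add up to $21M$. Inserting this in \eqref{eq:sigma} proves \eqref{eq:stab}.
\end{proof}

\section{The stochastic analysis}\label{s:sto}

Assume \eqref{eq:sb}. A stochastic problem with a unique best arm is the case $C=0$. We apply \eqref{eq:master} with $a=i^*$. Since $K\le2S$ and $\log(en)\le S$, the last two terms of \eqref{eq:Q} sum to at most $73S$. For $\lambda\in(0,1]$ we write $\pR(n)=(1+\lambda)\pR(n)-\lambda\pR(n)$ and obtain
\begin{align*}
\pR(n)&\le2Q_{i^*}-\lambda\sum_{j\ne i^*}\Delta_j\E[T_j(n)]+\lambda C\\
&\le\sum_{t=1}^n\sum_{j\ne i^*}\E\Big[94\sqrt{p_j(t)/t}-\lambda\Delta_jp_j(t)\Big]+146S+\lambda C\\
&\le\frac{47^2S}\lambda+146S+\lambda C .
\end{align*}
In the last step each bracket is bounded by its maximum $47^2/(\lambda\Delta_jt)$ over $p_j(t)\ge0$. We take $\lambda=1$ if $C\le47^2S$, and $\lambda=47\sqrt{S/C}$ otherwise. In both cases
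\[
\pR(n)\le2400\,S+94\sqrt{CS},
\]
which completes the proof of Theorem~\ref{t:main}.

\begin{thebibliography}{99}\small

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Auer et~al.(2002)]{EXP3}
P. Auer, N. Cesa-Bianchi, Y. Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32:48--77, 2002.

\bibitem[Auer and Chiang(2016)]{AC16}
P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. In \emph{COLT}, 2016.

\bibitem[Blum and Mansour(2007)]{BM07}
A. Blum and Y. Mansour. From external to internal regret. \emph{JMLR}, 8:1307--1324, 2007.

\bibitem[Bubeck and Slivkins(2012)]{BS12}
S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. In \emph{COLT}, 2012.

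\bibitem[Dann et~al.(2023)]{DWZ23}
C. Dann, C.-Y. Wei, and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. In \emph{COLT}, 2023.

\bibitem[Gordon et~al.(2008)]{GGM08}
G.~J. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. In \emph{ICML}, 2008.

\bibitem[Hait et~al.(2025)]{HLLZ25}
S. Hait, P. Li, H. Luo, and M. Zhang. Comparator-adaptive $\Phi$-regret: improved bounds, simpler algorithms, and applications to games. arXiv:2505.17277, 2025.

\bibitem[Ito(2020)]{Ito20}
S. Ito. A tight lower bound and efficient reduction for swap regret. In \emph{NeurIPS}, 2020.

\bibitem[Ito(2021)]{Ito21}
S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. In \emph{COLT}, 2021.

\bibitem[Jin and Zhou(2026)]{JZ26}
T. Jin and H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118, 2026.

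\bibitem[Lai and Robbins(1985)]{LR85}
T.~L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem[Lattimore(2015)]{Lat15}
T. Lattimore. The Pareto regret frontier for bandits. In \emph{NIPS}, 2015.

\bibitem[Lu et~al.(2025)]{LSZ25}
Z. Lu, Y.~J. Sun, and Z. Zhang. Sparsity-based interpolation of external, internal and swap regret. arXiv:2502.04543, 2025.

\bibitem[Stoltz(2005)]{Stoltz05}
G. Stoltz. \emph{Incomplete information and internal regret in prediction of individual sequences}. PhD thesis, Universit\'e Paris-Sud, 2005.

\bibitem[Stoltz and Lugosi(2005)]{SL05}
G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. \emph{Machine Learning}, 59:125--159, 2005.

\bibitem[Wei and Luo(2018)]{WL18}
C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

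\bibitem[Zhang(2026)]{Zhang26}
M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

\bibitem[Zimmert and Seldin(2021)]{ZS21}
J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22(28):1--49, 2021.

\end{thebibliography}

\appendix

\section{A concentration inequality}

We use the following standard time-uniform form of the Hoeffding--Azuma inequality.

\begin{lemma}\label{l:conc}
Let $(Z_k)$ be a martingale with $Z_0=0$ whose increments lie in a fixed interval of length $\rho$. For $\theta,y>0$,
\[
\PP\{\exists k:Z_k\ge\theta k+y\}\le\exp(-8\theta y/\rho^2).
\]
\end{lemma}
\begin{proof}
For $\lambda=8\theta/\rho^2$, Hoeffding's lemma shows that $\exp(\lambda(Z_k-\theta k))$ is a supermartingale. Apply Ville's maximal inequality.
\end{proof}

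\section{Proof of the lower bound (Proposition~\ref{p:lower})}\label{app:lower}

Let $n=m+h$ with $m=100h$, and let $\eps=m^{-1/4}$. The losses $1-x_i(t)$ of the three arms are $(\eps,1,0)$ for $t\le m$ and $(1/2,0,1)$ for $t>m$. Let $N_i$ count the plays of arm $i$ after step $m$. For the map $\phi$ that sends $1$ to $2$ and fixes the other arms,
\[
\pR(n,\phi)\ge\E[N_1]/2-\E[T_1(m)].
\]
Theorem~\ref{t:ZS} at time $m$ gives $\eps\,\E[T_1(m)]=O(\sqrt m)$, so $\E[T_1(m)]=o(h)$. At time $n$, comparison with arm~1 gives $\E[N_3-N_2]/2\le\eps m+O(\sqrt n)=o(h)$. It remains to bound $\E[N_2]$.

For $t\le m$ we have $\hat L_3(t)=0$. Thus $p_3(t)\ge1/3$ and $0<\lambda_t\le\sqrt{3t}$. If $m/2<t\le m$ and $\hat L_2(t-1)<m/10$, it follows that $1/p_2(t)\le(1+o(1))m/50$. So the sum of martingale differences
\[
Z=\sum_{m/2<t\le m}\II{\hat L_2(t-1)<m/10}\Big(1-\frac{\II{I_t=2}}{p_2(t)}\Big)
\]
has variance at most $(1+o(1))m^2/100$. If $\hat L_2(m)<m/10$, then $Z>2m/5$. By Chebyshev's inequality this has probability at most $1/16+o(1)$. Furthermore $\E[\hat L_1(n)]=\eps m+h/2$, so by Markov's inequality $\hat L_1(n)>m/20$ has probability at most $1/10+o(1)$.

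Outside these two events, every $t>m$ satisfies
\[
\hat L_2(t-1)+\lambda_t\ge\hat L_2(m)-\hat L_1(n)\ge m/20,
\]
and hence $p_2(t)\le400n/m^2=o(1)$. Therefore $\E[N_2]\le h/5$ for large $h$. Then $\E[N_1]\ge3h/5-o(h)$ and $\pR(n,\phi)\ge3h/10-o(h)\ge n/400$. \qed

\section{Proofs for several best arms (Theorem~\ref{t:ties})}\label{app:ties}

\subsection{The algorithm}

If $K>n^{1/16}$, or if $n$ is below a suitable absolute constant, we run \alg. Otherwise let
\[
\Lambda=\log n,\qquad\eps_0=n^{-1/16},\qquad s=\sqrt{n/K},\qquad n_1=\lceil n/(K\Lambda)\rceil .
\]

\emph{Stage 1} splits the arms into active arms $\cA$ and bad arms $\cB$. Initially all arms are active. For $\eps=1/2,1/4,\ldots$, as long as $\eps\ge\eps_0$, play every active arm $\lceil\Lambda/\eps^2\rceil$ times, and let $\hat\mu_j$ be the mean of these new rewards. Move to $\cB$ every active $j$ with $\hat\mu_j+5\eps<\max_{i\in\cA}\hat\mu_i$, and record $\eps_j=\eps$ and $b_j=\hat\mu_j+2\eps$. At the end set $b=\max_{j\in\cB}(b_j+\eps_j)$, or $b=0$ if $\cB$ is empty. Then $0\le b_j\le b\le1$. This stage takes $O(K\Lambda/\eps_0^2)=O(\sqrt n)$ steps.

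\emph{Stage 2} consists of the next $n_1$ steps and \emph{Stage 3} of the rest. Both use a default distribution $v(t)$ on $\cA$ and a set of \emph{monitors}. A monitor has a bad arm $j$, a weight $\nu(t)$, and a capital $G$ with initial value $G_0$.
\begin{itemize}
\item In Stage 2, $v(t)$ is uniform. Each $j\in\cB$ has one monitor, with $\nu(t)=1/|\cA|$ and $G_0=s$.
\item In Stage 3, $v(t)$ is given by a copy of \alg\ on $\cA$, or is a point mass if $|\cA|=1$. The copy advances only when the default distribution is used. The old monitors are replaced by one for each pair $(i,j)\in\cA\times\cB$, with $\nu(t)=v_i(t)$ and $G_0=\eps_jn_1/K\ge s$.
\end{itemize}
In each step at most one monitor is selected, each with probability $4\nu(t)/(\eps_jG)$. The selected monitor \emph{probes}: it plays its arm $j$ and multiplies its capital by $1+\eps_j(b_j-x_j(t))/4$. If no monitor is selected, the arm is drawn from $v(t)$.

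We switch permanently to a new copy of \alg\ on all arms as soon as one of the following events occurs.
\begin{enumerate}[label={(T\arabic*)},nosep]
\item A monitor that has made $k$ probes has $G<G_0\,n^{-1/8}\exp(k\eps_j^2/16)$.
\item For some $i\in\cA$, the sum of $b-x_i(t)$ over its plays after Stage 1 exceeds $s$.
\item The total rewards collected from two active arms during Stage 2 differ by more than $3s$.
\end{enumerate}

\smallskip
Before a switch, (T1) bounds each probe probability by $4n^{1/8}/(\eps_0s)\le4n^{-9/32}$. There are at most $K^2\le n^{1/8}$ monitors, so these probabilities sum to at most~$1$. After a monitor has made $16\Lambda/\eps_0^2$ probes, its probe probability is at most $1/n$. Against any adversary the expected total number of probes is therefore $O(K^2\Lambda/\eps_0^2)=O(\sqrt n)$.

The conditional expected change of a capital in step $t$ is $\nu(t)(b_j-x_j(t))$, and capitals stay positive. Conditioned on the history at the start of a monitor, its final capital $G_{\rm end}$ thus satisfies
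\begin{equation}\label{eq:capital}
0<\E[G_{\rm end}]=G_0+\E\Big[\sum_t\nu(t)\big(b_j-x_j(t)\big)\Big],
\end{equation}
where the sum is over the steps in which the monitor runs.

\subsection{Adversarial bandits}

Fix a map $\phi$. Stage 1 and the probes contribute $O(\sqrt n)$ to $\pR(n,\phi)$, and the steps after a switch are covered by Theorem~\ref{t:main}. We condition on Stage~1 and consider the plays of an arm $i\in\cA$ in Stages 2 and 3 before a switch.

\smallskip\noindent\emph{Case 1: $\phi(i)\in\cA$.} In Stage 2 the arms $i$ and $\phi(i)$ have equal probabilities. The contribution of $i$ in this stage is therefore the expected difference of the rewards collected from $\phi(i)$ and from $i$. By (T3) it is at most $3s+1$.

In Stage 3, all arms of this case together contribute the regret of the copy against the map $\phi'$ on $\cA$, where $\phi'(i)=\phi(i)$ if $\phi(i)\in\cA$ and $\phi'(i)=i$ otherwise. If $\phi$ is constant, then $\phi'$ is constant or the identity. Whether the copy is used in a step is decided before its draw. So it faces an adaptive adversary, whose rewards we pad with zeros to $n$ steps, and Theorem~\ref{t:main} applies.

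\smallskip\noindent\emph{Case 2: $\phi(i)=j\in\cB$.} Let $\pi(t)$ be the total probe probability, so that arm $i$ is played with probability $(1-\pi(t))v_i(t)$. By (T2) and $b_j+\eps_j\le b\le1$, its contribution is at most
\[
s+1+\E\sum_t\II{I_t=i}(x_j(t)-b)
\le s+1+\E\sum_t\pi(t)v_i(t)+\E\sum_tv_i(t)\big(x_j(t)-b_j-\eps_j\big).
\]
Let $\rho$ be the probability of reaching Stage 3. Applying \eqref{eq:capital} to the monitors of the two stages gives
\[
\E\sum_tv_i(t)(x_j(t)-b_j)\le s+\rho\,\eps_jn_1/K .
\]
A completed Stage 2 has $\sum_tv_i(t)\ge n_1/K$, so $\eps_j\E\sum_tv_i(t)\ge\rho\,\eps_jn_1/K$. This negative regret pays for the initial capital of Stage~3. The contribution of $i$ is thus at most $2s+1+\E\sum_t\pi(t)v_i(t)$.

\smallskip
Summing over $i$, all terms not covered by Theorem~\ref{t:main} add up to at most $K(3s+1)+O(\sqrt n)=O(\sqrt{Kn})$. This proves both adversarial bounds.

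\subsection{Stochastic bandits}

We may assume that some arm is suboptimal. By Hoeffding's inequality, with probability $1-O(1/n)$ every estimate in Stage 1 is within the current $\eps$ of its mean. We condition on such an outcome of Stage~1.

No best arm is evicted, and an active arm $j$ is evicted whenever $\Delta_j>7\eps$. The last value of $\eps$ is below $2\eps_0$. By the assumption on the gaps, $\cA$ is then exactly the set of best arms, and
\[
\eps_j\ge\Delta_j/14,\qquad\eps_j\le b_j-\mu_j\le3\eps_j,\qquad b\le\mu^*-\eps_0 .
\]
In particular, arm $j\in\cB$ is played $O(\Lambda/\Delta_j^2)$ times in Stage 1.

We next bound the probability of a switch, using Lemma~\ref{l:conc} three times. For (T1), let $X_1,X_2,\ldots$ be the rewards seen by one monitor. With $\theta=\eps_j/2$ and $y=\Lambda/(2\eps_j)$ we find that, except with probability $n^{-2}$,
\[
\sum_{l\le k}(b_j-X_l)\ge\frac{k\eps_j}2-\frac\Lambda{2\eps_j}\qquad\text{for all }k.
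\]
Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, this implies $\log(G/G_0)\ge k\eps_j^2/16-\Lambda/8$, and the monitor does not trigger (T1). For (T2) we take $\theta=\eps_0$ and $y=s$, which gives probability at most $e^{-8\eps_0s}\le n^{-2}$ per arm. For (T3), the difference of the two totals is a martingale with increments in $[-1,1]$. With $\theta=3s/(2n_1)$ and $y=3s/2$ we get probability at most $e^{-9s^2/(2n_1)}\le n^{-2}$ per ordered pair. Altogether, inaccurate estimates and switches have probability $O(1/n)$ and contribute $O(1)$ to the pseudo-regret.

Finally we count the probes. Each probe increases $\log G$ by at least $\eps_j^2/4-\eps_j^2/16$ in conditional expectation. By Jensen's inequality and \eqref{eq:capital}, the number $N$ of probes of a monitor satisfies
\[
\frac3{16}\eps_j^2\,\E[N]\le\E\log\frac{G_{\rm end}}{G_0}\le\log\Big(1+\frac{3\eps_jn}{G_0}\Big).
\]
The right-hand side is $O(\Lambda)$ for the single monitor of arm $j$ in Stage 2. It is at most $\log(1+3K^2\Lambda)$ for each of its $k^*$ monitors in Stage 3. Hence arm $j$ is played $O\big((\Lambda+k^*\log(K\Lambda))/\Delta_j^2\big)$ times in expectation before a switch. Multiplying by $\Delta_j$ and summing over $j$ proves Theorem~\ref{t:ties}. \qed

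\end{document}
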